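# The slowing down of the nearest-neighbor classifier, by integration by parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two pattern classes in $\mathbf R^n$ have densities with bounded third derivatives on an open support $\mathcal S$, and that their mixture is bounded away from zero there. If $\mathcal S$ is bounded and has a Lipschitz boundary, we give a short proof that the nearest-neighbor classifier with $M$ reference patterns satisfies

$$P_M(\text{error})=P_\infty(\text{error})+\frac{a+b}{M^{2/n}}+o(M^{-2/n}).$$

Here $a$ is the coefficient announced by Snapp, Psaltis and Venkatesh, and $b$ is an explicit boundary integral. Their statement omits $b$, and an exact example shows that it is needed. If one class vanishes near the boundary, their formula holds as printed, with remainder $O(M^{-3/n})$, whatever the shape of $\mathcal S$. The proof rests on the fact that the displacement to the nearest neighbor is a gradient.

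## 1 INTRODUCTION

How quickly does a classifier improve as its reference sample grows, and how does the answer depend on the number of features? For the nearest-neighbor rule on smooth problems, Snapp, Psaltis and Venkatesh (1991) announced that the error approaches its limit like $M^{-2/n}$, and gave a formula for the coefficient.

The exponent is not obvious. The nearest neighbor lies at a distance of order $M^{-1/n}$, so the result depends on a cancellation in its *mean* displacement. Earlier arguments carry the distribution of the neighbor beyond leading order to see what survives. They must also exclude the boundary of the support or analyze it separately, since the cancellation fails there.

In this note the mean displacement is never computed. The displacement is the gradient of a squared distance, and the divergence theorem exchanges it for that squared distance. Only second moments remain, and these are needed only to leading order.

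## 2 THE CLASSIFICATION PROBLEM

Let the classes $\omega_1,\omega_2$ have positive prior probabilities and densities $p(x\mid\omega_1)$, $p(x\mid\omega_2)$. Write $p$ for the mixture density, $\mu$ for its probability measure, and $\mathcal S$ for the set where $p>0$, which we take to be open. On $\mathcal S$ put $\eta(x)=P(\omega_1\mid x)$. Throughout we assume the hypothesis of Snapp, Psaltis and Venkatesh:[1]

> **(H)** On $\mathcal S$, both class-conditional densities have uniformly bounded third derivatives, and $p\ge p_0>0$.

We write $B(x,r)$ for a Euclidean ball and $V=\pi^{n/2}/\Gamma(\frac n2+1)$ for the volume of the unit ball. We also set

$$h=M^{-1/n},\qquad c_n=\Gamma\left(1+\tfrac2n\right)V^{-2/n}.$$

Constants denoted by $C$, or implied by $O(\cdot)$, depend only on the classification problem.

## 3 THE NEAREST-NEIGHBOR RULE

Draw $M$ independent labeled patterns, with feature vectors $x^{(1)},\dots,x^{(M)}$. An input $x$ receives the label of the closest one. Let $x+Z(x)$ be that closest vector, and put $R(x)=\|Z(x)\|$. For fixed $x$, ties have probability zero. Any of the $M$ vectors may be the closest, so $Z(x)/h$ has density

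$$g_M(z)=p(x+hz)\,\bigl[1-\mu B(x,h\|z\|)\bigr]^{M-1}.\tag{1}$$

Let $P_M$ be the probability of error, averaged over both the input and the reference sample, and define

$$P_\infty=2\int_{\mathcal S}\eta(1-\eta)\,p\,dx.$$

Given all the feature vectors, the labels of $x$ and of its neighbor are independent. They differ with probability $\eta(x)+\eta(x+Z)-2\eta(x)\eta(x+Z)$. Hence

$$P_M-P_\infty=E\int_{\mathcal S}\bigl(1-2\eta(x)\bigr)\bigl(\eta(x+Z)-\eta(x)\bigr)\,p(x)\,dx.\tag{2}$$

The classical limit theorem, which we quote only for context, is due to Cover and Hart (1967).

**Theorem 1** *As $M\to\infty$, $P_M\to P_\infty$. If $P_B$ is the Bayes probability of error, then $P_B\le P_\infty\le2P_B(1-P_B)$.*

### 3.1 THE RATE OF CONVERGENCE

Cover (1968) obtained the rate $M^{-2}$ for smooth problems on the line, and Fukunaga and Hummels (1987) gave an approximate calculation in $n$ dimensions. Theorem 3 of Snapp, Psaltis and Venkatesh (1991), stated there without proof, asserts that (H) implies $P_M\sim P_\infty+aM^{-2/n}$, where

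$$a=\frac{c_n}{n}\int_{\mathcal S}(1-2\eta)\left(\frac{\nabla\eta\cdot\nabla p}{p}+\frac12\Delta\eta\right)p^{1-2/n}\,dx.\tag{3}$$

This is their expression in vector notation, since their $\beta_i$ and $\gamma_{ii}$ equal $(1-2\eta)\partial_i\eta$ and $(1-2\eta)\partial_i^2\eta$.

Read literally, the assertion is false. Section 4 shows that (H) alone does not guarantee the rate, and that even on an interval the coefficient can differ from (3). Psaltis, Snapp and Venkatesh (1994) and Snapp and Venkatesh (1998) later proved expansions by a multidimensional Laplace method, requiring a class density to vanish near the boundary.

The closest recent work concerns other nearest-neighbor statistics. Viel, Truquet and Yamane (2025, Theorem 2) obtain the analogue of (3) for matching estimators when the inputs stay away from the boundary. Azadkia, Chen and Han (2026, Theorem 3.2) expand the bias of a correlation coefficient on a domain with $C^2$ boundary. They find a boundary term of the same form as (4) below, including its constant. Both papers work with the conditional law of the neighbor's direction given its distance.

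Our main result allows the classes to overlap up to the boundary. It covers smooth domains, cubes, and all bounded convex open sets.

**Theorem 2** *Assume (H), and let $\mathcal S$ be bounded with Lipschitz boundary. Then*

$$P_M=P_\infty+\frac{a+b}{M^{2/n}}+o(M^{-2/n}),$$

*where $a$ is given by (3) and*

$$b=\frac{c_n}{2}\bigl(2^{2/n}-1\bigr)\int_{\partial\mathcal S}(2\eta-1)\,(\nabla\eta\cdot\nu)\,p^{1-2/n}\,d\sigma.\tag{4}$$

*Here $\nu$ is the outward normal, $\sigma$ is surface measure,[2] and boundary values are limits from within $\mathcal S$.*

On such supports, therefore, the announced coefficient is correct exactly when $b=0$. Under the boundary condition of the later papers, no assumption on the shape or size of $\mathcal S$ is needed.

**Theorem 3** *Assume (H), and suppose that one class-conditional density vanishes within some fixed positive distance of $\partial\mathcal S$. Then*

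$$P_M=P_\infty+\frac{a}{M^{2/n}}+O(M^{-3/n}).$$

### 3.2 PROOF OF THEOREM 2

We use three standard facts about a bounded open set with Lipschitz boundary (Evans and Gariepy, 1992; Stein, 1970, Chapter VI).

- The boundary has finite surface measure and a tangent plane at $\sigma$-almost every point. The divergence theorem holds for Lipschitz vector fields.
- The set satisfies a uniform interior cone condition. Since $p\ge p_0$, there is thus a $k>0$ with $\mu B(x,r)\ge kr^n$ for all $x\in\overline{\mathcal S}$ and $r\le\operatorname{diam}\mathcal S$.
- A function with bounded third derivatives on the set extends to a $C^2$ function on $\mathbf R^n$ with Lipschitz second derivatives. Thus $p$ and $\eta$ are $C^2$ up to the boundary, and the second-order Taylor formula for $\eta$ has error $O(\|y-x\|^3)$ for all $x,y\in\overline{\mathcal S}$.

The only probabilistic ingredient is the familiar limit law of the rescaled displacement (compare Abadie and Imbens, 2006).

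**Lemma** *Uniformly on $\overline{\mathcal S}$, we have $E R^2=O(h^2)$ and $ER^3=O(h^3)$. Moreover,*

$$h^{-2}E\,ZZ^{T}\to\frac{c_n}{n}\,p(x)^{-2/n}I\qquad\text{for every }x\in\mathcal S,$$

$$h^{-2}E\,R^2\to2^{2/n}c_n\,p(x)^{-2/n}\qquad\text{for $\sigma$-almost every }x\in\partial\mathcal S.$$

*Proof.* The density (1) vanishes unless $h\|z\|\le\operatorname{diam}\mathcal S$. So for $M\ge2$,

$$g_M(z)\le Ce^{-k\|z\|^n/2},$$

which gives the uniform bounds.

For $x\in\mathcal S$, let $T=\mathbf R^n$ and $\lambda=Vp(x)$. For a boundary point with a tangent plane, let $T=\{z:z\cdot\nu<0\}$ and $\lambda=Vp(x)/2$. In either case $p(x+hz)\to p(x)\mathbf 1_T(z)$ for almost every $z$. It follows that

$$M\,\mu B(x,h\|z\|)=\int_{\|w\|<\|z\|}p(x+hw)\,dw\to\lambda\|z\|^n,$$

and so, almost everywhere,

$$g_M(z)\to g(z)=p(x)\mathbf 1_T(z)e^{-\lambda\|z\|^n}.$$

Second moments converge by dominated convergence. Under $g$, the variable $\|z\|^n$ is exponential with rate $\lambda$, so $\|z\|^2$ has mean $\Gamma(1+\frac2n)\lambda^{-2/n}$. When $T=\mathbf R^n$, the density $g$ is spherically symmetric, and its second-moment matrix is this mean times $I/n$. ∎

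Now put $W=(1-2\eta)\,p\,\nabla\eta$. Taylor's formula in (2), together with $ER^3=O(h^3)$, gives

$$P_M-P_\infty=E\int_{\mathcal S}W\cdot Z\,dx+\frac12E\int_{\mathcal S}(1-2\eta)\,p\;Z^T(\nabla^2\eta)Z\,dx+O(h^3).\tag{5}$$

*Fix the reference sample.* The function $R(x)^2=\min_i\|x-x^{(i)}\|^2$ is locally Lipschitz, and off finitely many hyperplanes

$$\nabla R^2=-2Z.$$

The divergence theorem, applied to $R^2W$, therefore yields

$$\int_{\mathcal S}W\cdot Z\,dx=\frac12\int_{\mathcal S}R^2\operatorname{div}W\,dx-\frac12\int_{\partial\mathcal S}R^2\,W\cdot\nu\,d\sigma.\tag{6}$$

Substitute (6) into (5). Every integrand is now quadratic in $Z$, so the Lemma and bounded convergence give

$$\frac{P_M-P_\infty}{h^2}\to\frac{c_n}{2}\left[\int_{\mathcal S}p^{-2/n}\operatorname{div}W\,dx-2^{2/n}\int_{\partial\mathcal S}p^{-2/n}\,W\cdot\nu\,d\sigma+\frac1n\int_{\mathcal S}(1-2\eta)\,p^{1-2/n}\Delta\eta\,dx\right].\tag{7}$$

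Finally, the divergence theorem applied to $p^{-2/n}W$ gives

$$\int_{\mathcal S}p^{-2/n}\operatorname{div}W\,dx=\int_{\partial\mathcal S}p^{-2/n}\,W\cdot\nu\,d\sigma+\frac2n\int_{\mathcal S}(1-2\eta)\,p^{-2/n}\,\nabla\eta\cdot\nabla p\,dx.\tag{8}$$

After (8) is inserted in (7), the volume integrals sum to $a$ and the surface integrals sum to $b$. ∎

### 3.3 PROOF OF THEOREM 3

The calculation is the same. We only need to confine it to a compact set and keep track of the error.

Let $d(x)$ be the distance from $x$ to the complement of $\mathcal S$. Exchanging the classes if necessary, choose $\epsilon>0$ so that $\eta=0$ where $d<4\epsilon$. By (H), $\mathcal S$ has finite volume. Hence each set $\{d\ge t\}$ with $t>0$ is compact, and the derivatives of $p$ and $\eta$ through third order are bounded on it. Put $K=\{d\ge2\epsilon\}$, $k=p_0V$ and $m=k\epsilon^n$. Every ball of radius $\epsilon$ inside $\mathcal S$ has probability at least $m$.

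*Localization.* If $x\in\mathcal S\setminus K$, the integrand of (2) vanishes unless $d(x+Z)\ge4\epsilon$. In that event $R>2\epsilon$, so $B(x,R)$ contains a ball of radius $\epsilon$ tangent to it at $x+Z$, and this smaller ball lies in $\mathcal S$. By (1), the event has probability at most $M(1-m)^{M-1}$. If instead $x\in K$, then $\Pr\{R\ge\epsilon\}\le(1-m)^M$.

With exponentially small error, we may therefore restrict (2) to $K$ and replace $Z$ by $\tilde Z=Z\,\mathbf 1\{R<\epsilon\}$.

*Moments.* For $x\in K$ and $h\|z\|<\epsilon$, put

$$\lambda=Vp(x),\qquad s=1-\mu B(x,h\|z\|),\qquad t=e^{-\lambda\|z\|^n/(M-1)}.$$

Both $s$ and $t$ are at most $e^{-k\|z\|^n/M}$. Since $p(x+hz)=p(x)+O(h\|z\|)$ and $1/M\le h$, both equal

$$1-\frac{\lambda\|z\|^n}{M}+O\!\left(\frac{h(1+\|z\|)^{2n}}{M}\right).$$

The inequality $|s^{M-1}-t^{M-1}|\le M|s-t|\max(s,t)^{M-2}$ then shows that, for $M\ge4$,

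$$\bigl|g_M(z)-p(x)e^{-\lambda\|z\|^n}\bigr|\le Ch(1+\|z\|)^{2n}e^{-k\|z\|^n/2}.$$

Integrating, we obtain, uniformly on $K$,

$$E\,\tilde Z\tilde Z^T=\frac{c_n}{n}\,p^{-2/n}h^2I+O(h^3),\qquad E\|\tilde Z\|^3=O(h^3).$$

*Integration by parts.* The field $W$ has compact support in the interior of $K$, and $\nabla\min(R,\epsilon)^2=-2\tilde Z$ almost everywhere. Thus (5), (6) and (8) hold on $K$ without surface terms, with $\tilde Z$ for $Z$ and $\min(R,\epsilon)$ for $R$. On $K$, the difference between $E\min(R,\epsilon)^2$ and $E\|\tilde Z\|^2$ is exponentially small. The moment estimates now give $P_M-P_\infty=ah^2+O(h^3)$. ∎

## 4 THREE EXAMPLES

**The boundary term is needed.** Take equal priors and the densities $2x$ and $2(1-x)$ on $(0,1)$. Then (H) holds, $p=1$, $\eta=x$, $P_\infty=1/3$ and $a=0$.

Taylor's formula is exact here, so (5) and (6) read

$$P_M-\frac13=\frac12E\bigl[R(0)^2+R(1)^2\bigr]-E\int_0^1R^2\,dx.$$

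The sample cuts $(0,1)$ into $M+1$ pieces, and the length $D$ of each has moments $ED^j=j!\,M!/(M+j)!$. An end piece contributes $D^3/3$ to the integral and an inner piece contributes $D^3/12$. Therefore

$$P_M-\frac13=ED^2-\frac{M+7}{12}ED^3=\frac{3M+5}{2(M+1)(M+2)(M+3)}.$$

This example and its exact error go back to Cover and Hart (1967) and Peterson (1970). The coefficient of $M^{-2}$ is $3/2$, which is the value of $b$ in (4). In any dimension, $p=1$ and $\eta=x_1$ on the unit cube give $a=0$ and $b=c_n(2^{2/n}-1)>0$.

**Some condition beyond (H) is needed.** Let $p=1$ on the intervals $I_j=(j,j+2^{-j})$, $j\ge1$, and let the parity of $j$ determine the class. Then (H) holds and $P_\infty=0$.

Take $M=2^j$. With probability tending to $e^{-2}-e^{-4}$, the sample meets $I_{j-1}$ but no later interval. All of $I_j$, which has probability $1/M$, is then misclassified. So $P_M$ is not $O(M^{-2})$.

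**The expansion need not continue in powers of $M^{-2/n}$.** Let $p=1$ on $(0,1)$, and let $\eta$ be smooth, nonzero and compactly supported. Then $a=\frac12\int(\eta')^2>0$.

In the notation of Section 3.3, $\tilde Z$ is symmetric for $x\in K$, with density $M(1-2|z|)^{M-1}$ on $0<|z|<\epsilon$. Its fourth moment is $O(M^{-4})$, and its second is $1/[2(M+1)(M+2)]$ up to an exponentially small error. Taylor's formula gives

$$P_M-P_\infty=\frac{a}{(M+1)(M+2)}+O(M^{-4})=\frac a{M^2}-\frac{3a}{M^3}+O(M^{-4}).$$

Thus the remainder in Theorem 3 is sharp for $n=1$. The original phrase "asymptotic expansion in reciprocal powers of $M^{2/n}$" can in general refer only to the two displayed terms.

## 5 DISCUSSION

The proof of Theorem 2 consists of one limit law, Taylor's formula, and two uses of the divergence theorem. It needs no Laplace expansion, no expansion of the density on spheres, and no coordinates near the boundary.

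It also explains the coefficients. The exponent is $2/n$ because the linear term is itself a weighted integral of $R^2$. The term $\nabla\eta\cdot\nabla p$ comes from differentiating $p^{-2/n}$, the local scale of $R^2$. The factor $2^{2/n}$ appears because a boundary point sees only half a ball of reference patterns.

The identity $\nabla R^2=-2Z$ is classical. It underlies the centroid condition in vector quantization, and it is used in the study of distance functions by Chazal, Cohen-Steiner and Mérigot (2011). What we add is its use in (6), which we have not seen in work on the nearest-neighbor error. We do not address the higher coefficients that the 1994 and 1998 papers obtain from further derivatives.

The original conclusion about dimensionality stands. In the setting of Theorem 2, whenever $a+b\ne0$, halving the distance to the limiting error requires asymptotically $2^{n/2}$ times as many reference patterns.

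## Footnotes

[1] Smoothness can only be meant on $\mathcal S$. A probability density that is continuous on all of $\mathbf R^n$ cannot avoid the values between $0$ and $p_0$.

[2] For $n=1$, $\mathcal S$ is a finite union of intervals with disjoint closures, and $\sigma$ counts their endpoints.
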